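\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tphi}{\widetilde{\phi}}

\title{Exact Flattening of Multi-Path Loops with Polynomial Closed Forms in Modular Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Consider a loop with $m$ variables that chooses non-deterministically among branches $B_1,\dots,B_r$, each a polynomial assignment with integer coefficients. Suppose that every branch has a closed form that is polynomial in the number of iterations. The loop then has the same polynomial invariants as $m$ rounds of $B_1^*;\dots;B_r^*$, but over the integers any fixed number of rounds may miss reachable states. We show that this loss disappears in wrap-around arithmetic. There is a computable constant $C$, depending only on $m$, $r$ and the degree of the closed forms, such that $C$ rounds give the exact reachability relation modulo every $N$. If $N$ avoids a computable finite set of primes, then $2m+1$ rounds suffice, and $2m-1$ can be necessary. It follows that first-order Hoare triples for such loops can be decided for all word lengths at once. Modulo the powers of a fixed prime $p$, we also obtain a loop-dependent bound for closed forms with exponentials, provided that the bases are $p$-adic units and the ideals of algebraic dependencies are prime. The branches need not be linear or simultaneously triangular.
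\end{abstract}

\section{Introduction}

Loops with several paths are hard to analyse because an execution may change paths arbitrarily often. Humenberger, Jaroschek and Kov\'acs~\cite{hjk} avoid this difficulty when they generate polynomial invariants. They drop the guards, solve each branch $B_i$ in closed form, and replace the loop by a few \emph{rounds}, a round being the sequence $B_1^*;\dots;B_r^*$ of single-path loops. A dimension argument bounds the number of rounds by the number $m$ of variables. (This argument needs the ideals of algebraic dependencies of the closed forms to be prime; see Example~\ref{ex:torsion}.) The replacement preserves all polynomial equalities. We ask whether it can preserve the \emph{reachable states} themselves.

Over the integers it cannot, as the running example of~\cite{hjk}, the extended Euclidean algorithm, already shows. Programs, however, often compute modulo $2^w$ or modulo some other large number. For each single modulus some number of rounds is enough, since the state space is finite. The question is whether one number serves all moduli and all initial states. If so, a fixed system of closed forms, of the kind from which \cite{hjk} eliminates variables, is an exact summary of the loop for every word length.

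We answer the question positively for \emph{unipotent} loops, those unguarded loops in which each branch has a closed form that is polynomial in the number of iterations. The number of rounds depends only on $m$, $r$ and the degree of the closed forms, and not on the coefficients. For moduli that avoid finitely many primes, $2m+1$ rounds suffice (Theorem~\ref{thm:main}), which is within two of the optimum (Proposition~\ref{prop:lower}). For the powers of one prime $p$ we also admit exponentials in the closed forms, if their bases are $p$-adic units and their ideals of dependencies are prime; the bound then depends on the loop and on $p$ (Theorem~\ref{thm:fixed}). Neither condition can be dropped.

Two consequences follow for unipotent loops. It is decidable whether a first-order Hoare triple is correct for all word lengths, whereas correctness over the integers is undecidable (Corollary~\ref{cor:hoare}). We also determine what the polynomial invariants miss. For a fixed initial state and moduli that avoid finitely many primes, the reachable states are exactly the images of the points of a finite cover of an open part of the invariant variety (Theorem~\ref{thm:cover}).

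There are two obstacles. First, the branches need not lie in a common algebraic group: products of $x:=x+y^2$ and $y:=y+x^2$ have unbounded degree. Second, the initial state may be $p$-adically close to a point where the orbits degenerate, so that Hensel's lemma does not apply. For large primes we (i) show that the dimension bound $m$ survives when the variables range over $k[\eps]/(\eps^\nu)$, although the state space then has dimension $m\nu$, (ii) show that one further round removes all ramification, and (iii) transfer the outcome to the $p$-adic integers. For each remaining prime we combine $p$-adic flows with a Noetherian argument.

Section~\ref{sec:prelims} fixes the model and lists the results that we quote. Sections~\ref{sec:large} and~\ref{sec:fixed} treat large primes and a fixed prime, and Section~\ref{sec:all} combines them. Section~\ref{sec:appl} contains the consequences and the lower bounds.

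\medskip
\noindent{\bf Related Work.}
The dimension argument of~\cite{hjk} goes back to~\cite{rck,kovacs}. For affine programs, all polynomial invariants are computable without any primality assumption~\cite{hopw}. These works describe the Zariski closure of the reachable set, whereas we describe the set. Equality invariants modulo $2^w$ are computed in~\cite{mos,sfp,song}, for one given $w$ at a time. Replacing a system by a sequence of simple loops with the same reachable states is known as flattening in the verification of counter systems~\cite{flat}, and we borrow the term.

For \emph{linear} unipotent branches and large \emph{prime} moduli, a bound on the number of rounds follows from the work of Nori~\cite{nori} and of Hrushovski and Pillay~\cite{hp}, whose use of pseudofinite fields we follow. Theorem~\ref{thm:cover} is a non-linear counterpart of the strong approximation theorems proved there. Linear branches modulo the powers of one prime fall within the theory of compact $p$-adic Lie groups~\cite{ddms}. All these arguments work inside a group of finite dimension, which is not available here.

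The closest non-linear result known to us is due to Arzhantsev, Flenner, Kaliman, Kutzschebauch and Zaidenberg~\cite[Proposition~1.5]{afkkz}. Over an \emph{algebraically closed field}, one finite product of generating subgroups sweeps out every orbit of a group generated by connected algebraic groups. We obtain such a statement over the rings $\Z/N$, uniformly in $N$, and we reuse their device of meeting in the middle. Over finite fields, Caprace and Kassabov~\cite{ck} prove strong transitivity properties for particular groups of polynomial transvections. Cantat and Jang~\cite{cj} study $p$-adic orbit closures on surfaces and ask about uniformity in $p$.

Three further ideas come from elsewhere. Lengthening chains of rational curves to obtain irreducible fibres, and from them points over finite fields, is a method of Koll\'ar and Szab\'o~\cite{kollar,ks}. Interpolation of iterates by $p$-adic flows is due to Bell and Poonen~\cite{bell,poonen}, and is applied to subgroups of finite index in~\cite{cx}. Lifting a vector field through a product of flows of module generators is familiar from singular foliations~\cite{as}.

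\section{Preliminaries}\label{sec:prelims}

\subsection{Programming Model and Flatness}

A \emph{loop} has variables $x=(x_1,\dots,x_m)$ and branches $B_1,\dots,B_r$, where $B_i$ is a simultaneous assignment $x:=f_i(x)$ with $f_i\in\Z[x]^m$. Guards are ignored, as in~\cite{hjk}, so the loop is the program $(B_1^*;\dots;B_r^*)^*$. A counter that is read by a branch is one of the $m$ variables and keeps its value when the branch changes. The loop can be run on $(\Z/N)^m$ for every $N\ge1$.

\begin{definition}
A loop is \emph{$c$-flat modulo $N$} if, for all $v,y\in(\Z/N)^m$ such that $y$ is reachable from $v$, some execution of $(B_1^*;\dots;B_r^*)^c$ leads from $v$ to $y$.
\end{definition}

\begin{definition}
A branch $x:=f(x)$ is \emph{P-solvable} if its iterates have a closed form
\begin{equation}\label{eq:closed}
f^n(x)=F(n,\theta_1^n,\dots,\theta_\ell^n,x)\qquad(n\in\N),
\end{equation}
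where $F$ is a vector of polynomials over $\overline{\Q}$ and the \emph{bases} $\theta_j\in\overline{\Q}$ are non-zero. It is \emph{connected} if the ideal of algebraic dependencies among the sequences $n,\theta_1^n,\dots,\theta_\ell^n$ is prime, and \emph{unipotent} if $\ell=0$. A loop is unipotent of degree at most $D$ if all its branches are unipotent with $F$ of total degree at most $D$.
\end{definition}

Unipotent branches are connected. Any branch of the form $x_j:=x_j+g_j(x_1,\dots,x_{j-1})$, $1\le j\le m$, is unipotent, and different branches may use different orders of the variables.

\begin{example}\label{ex:euclid}
The extended Euclidean algorithm has the two unipotent branches
\[
(a,a',a''):=(a-b,\,a'-b',\,a''-b''),\qquad (b,b',b''):=(b-a,\,b'-a',\,b''-a'').
\]
Start with $a'=b''=1$ and $a''=b'=0$. The primed variables then record a product of the matrices $\bigl(\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\bigr)$ and $\bigl(\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\bigr)$, which generate a free monoid. Over $\Z$ the final state thus determines the execution, and no fixed number of rounds reaches all reachable states.
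\end{example}

Let $R$ be $\Z$, the ring $\Zp$ of $p$-adic integers, or a $\Q$-algebra. A \emph{flow} over $R$ is a finite sum $F(t,x)=\sum_j\binom tj P_j(x)$ with $P_j\in R[x]^m$ that satisfies the identities
\[
F(0,x)=x,\qquad F(s,F(t,x))=F(s+t,x).
\]
We write $F(t)$ for the map $x\mapsto F(t,x)$. The closed form of a unipotent branch is a flow over $\Z$, where $P_j$ is the $j$th difference of the sequence $f^n$ at $n=0$. Given flows $F_1,\dots,F_r$, the effect of $c$ rounds with iteration counts $t\in R^{cr}$ is
\[
\Phi_c(t)=F_r(t_{cr})\cdots F_1(t_{(c-1)r+1})\;\cdots\;F_r(t_r)\cdots F_1(t_1).
\]
For fixed $m,r,D$, let $\sigma_c$ be the following statement about $R$:
\begin{quote}
for all flows $F_1,\dots,F_r$ over $R$ of degree at most $D$, all $v\in R^m$ and all $t\in R^{(c+1)r}$, there is $t'\in R^{cr}$ with $\Phi_{c+1}(t)v=\Phi_c(t')v$.
\end{quote}
Once denominators are cleared, $\sigma_c$ is a first-order sentence in the language of rings. It implies $\sigma_{c+1}$.

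\begin{lemma}\label{lem:crt}
If $\sigma_c$ holds in $\Zp$ for every prime $p\mid N$, then every unipotent loop with $m$ variables, $r$ branches and degree at most $D$ is $c$-flat modulo $N$.
\end{lemma}
\begin{proof}
An execution modulo $N$ lifts to an execution over $\Z$, say from $v$ to $y$. Repeated use of $\sigma_c$ gives $t_p\in\Zp^{cr}$ with $y=\Phi_c(t_p)v$ for each $p\mid N$. By the Chinese remainder theorem there are $t\in\N^{cr}$ arbitrarily close to all the $t_p$ at once. By continuity such a $t$ satisfies $y\equiv\Phi_c(t)v\pmod N$.\qed
\end{proof}

\subsection{Orbits of Algebraic Families}

Let $S$ be a finite-dimensional vector space over an algebraically closed field of characteristic zero. An automorphism $g$ of the variety $S$ acts on vector fields by $(g_*Y)(gv)=dg_v(Y(v))$.

A \emph{family} is a morphism $T\times S\to S$, $(t,v)\mapsto\varphi_tv$, where $T$ is a smooth irreducible variety, every \emph{member} $\varphi_t$ is an automorphism, and some member is the identity. Its \emph{velocities} are the vector fields $Y$ given by $Y(\varphi_tv)=\partial_\xi(\varphi_tv)$, for $t\in T$ and a tangent vector $\xi$ at $t$. The product $\varphi_t\psi_s$ of two families is a family. Its velocities have the form $Y+(\varphi_t)_*Y'$, where $Y$ and $Y'$ are velocities of the factors.

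The next lemma is standard; compare \cite{ramanujam} and \cite[Propositions~1.3 and~1.8]{afkkz}.

\begin{lemma}\label{lem:orbit}
Consider a set of families in which the inverse of each member is again a member of some family, and let $G$ be the group generated by the members. Every orbit $O=Gv$ is smooth, irreducible and locally closed. For $y\in O$, the tangent space $T_yO$ is spanned by the vectors $(g_*Y)(y)$, where $g\in G$ and $Y$ is a velocity of one of the families.
\end{lemma}
\begin{proof}
Choose a product $(\varphi_t)_{t\in T}$ of the families for which the closure $\Sigma$ of $\varphi_Tv$ has maximal dimension. One more factor yields an irreducible closed set containing $\Sigma$, hence $\Sigma$ itself. So $\Sigma$ is $G$-stable. The orbit lies in $\Sigma$ and contains a dense open subset of it. By homogeneity it is open in $\Sigma$ and smooth.

The fields $g_*Y$ are tangent to $O$. By generic smoothness, the differential of $t\mapsto\varphi_tv$ is onto $T_{\varphi_tv}O$ for some $t$. Its image consists of values of sums of fields $g_*Y$. This proves the claim at one point, and $G$ transports it to all others.\qed
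\end{proof}

\subsection{Results from Arithmetic and Geometry}

A field $k$ is \emph{pseudo algebraically closed} (PAC) if every geometrically irreducible variety over $k$ has a $k$-point. Sentences are in the language of rings.

\begin{theorem}\label{thm:quoted}
\begin{enumerate}
\item A sentence that holds in $k[[\eps]]$ for every PAC field $k$ of characteristic zero holds in $\Zp$ for all but finitely many $p$ \textup{\cite{ak,ax}}.
\item A finite system of polynomial equations over $k[[\eps]]$ that is solvable modulo every power of $\eps$ is solvable \textup{\cite{greenberg}}.
\item It is decidable whether a sentence holds in all the rings $\Zp$ \textup{\cite{ax}}.
\item It is decidable whether a sentence holds in all the rings $\Z/N$ \textup{\cite{dm}}.
\end{enumerate}
\end{theorem}

Item~1 combines two facts. A non-principal ultraproduct $k$ of the fields $\mathbb F_p$ is PAC of characteristic zero, and by the Ax--Kochen--Ershov theorem the corresponding ultraproduct of the rings $\Zp$ is elementarily equivalent to $k[[\eps]]$.

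We also use two facts on covers in characteristic zero~\cite{sga}. The first is \emph{purity}: a finite normal cover of a smooth variety that is unramified over every prime divisor is \'etale. The second is that affine space is geometrically simply connected. It has the following consequence.

\begin{lemma}\label{lem:lift}
Let $\pi\colon\tO\to O$ be finite \'etale and $\psi\colon\Aff^n\to O$ a morphism, over a field $k$ of characteristic zero. If $\psi(0)\in\pi(\tO(k))$, then $\psi$ factors through $\pi$ over $k$.
\end{lemma}
\begin{proof}
The pull-back of $\pi$ to $\Aff^n$ has a $k$-point. The component through this point is geometrically connected, hence maps isomorphically onto $\Aff^n$.\qed
\end{proof}

\section{Flattening P-Solvable Loops}

\subsection{Loops modulo powers of large primes}\label{sec:large}

Let $k$ be a field of characteristic zero, let $R=k[\eps]/(\eps^\nu)$, and let $F_1,\dots,F_r$ be flows over $R$. We regard $R^m$ as an affine space of dimension $m\nu$ over $k$. Each flow is an action on it of the $\nu$-dimensional vector group $U=(R,+)$. Let $G$ be the group generated by these actions over $\bar k$.

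Fix $v\in R^m$. The orbit $O=Gv$ is Galois stable, so by Lemma~\ref{lem:orbit} it is a smooth, geometrically irreducible variety over $k$. A word $w=i_1\dots i_n$ over $\{1,\dots,r\}$ defines the morphism
\[
\phi_w\colon U^n\to O,\qquad \phi_w(t)=F_{i_n}(t_n)\cdots F_{i_1}(t_1)v.
\]
For $w=(1\dots r)^c$ we write $\phi_c$, so that $\phi_c(t)=\Phi_c(t)v$.

For $\nu=1$ the next proposition is the dimension argument of~\cite{hjk}. Applied directly, that argument would give $m\nu$ rounds in general.

\begin{proposition}\label{prop:jets}
For every $\nu$, the morphism $\phi_m$ is dominant.
\end{proposition}
\begin{proof}
We may assume $k=\bar k$. Put $X_i=\partial_tF_i(0,\cdot)$. The velocities of $F_i$ are the fields $aX_i$ with $a\in R$. Every $g\in G$ is given by polynomials over $R$, so its differential is $R$-linear. By Lemma~\ref{lem:orbit}, $T_yO$ is therefore the $R$-submodule of $R^m$ generated by the vectors $(g_*X_i)(y)$.

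Let $G_1$ be the normal subgroup of $G$ generated by the families $(gF_i(\eps a)g^{-1})_{a\in U}$, for all $g\in G$ and all $i$. The same lemma gives
\begin{equation}\label{eq:frattini}
T_y(G_1y)=\eps\,T_yO\qquad(y\in O).
\end{equation}
The kernel of $\eps$ on $R^m$ has dimension $m$. Hence $G_1v$ has codimension at most $m$ in $O$.

Let $W$ be the set of all maps $\Phi_1(t)$, and let $\Sigma_j$ be the closure in $O$ of $W^jG_1v=G_1W^jv$. These sets are irreducible and increase with $j$. If $\Sigma_j=\Sigma_{j+1}$, then $\Sigma_j$ is stable under every flow and so equals $O$. Counting dimensions gives $\Sigma_m=O$.

It remains to dispense with $G_1$. Choose a product $(\psi_s)_{s\in T}$ of its generating families for which the closure of $\psi_TW^mv$ in $O$ has maximal dimension. This closure is $G_1$-stable and contains $W^mv$, so it is $O$. By generic smoothness, the differential of $(s,t)\mapsto\psi_s\phi_m(t)$ is onto at some point $(s,t)$. Put $y=\phi_m(t)$ and let $J$ be the image of the differential of $\phi_m$ at $t$. Derivatives with respect to $s$ are tangent to a $G_1$-orbit. Translating by $\psi_s^{-1}$ and using~\eqref{eq:frattini}, we get
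\[
T_yO=J+\eps\,T_yO .
\]
Since $\phi_m$ is given by polynomials over $R$, the space $J$ is an $R$-module. As $\eps$ is nilpotent, $J=T_yO$. So $\phi_m$ is dominant.\qed
\end{proof}

Dominance does not produce rational points, because the fibres may split into conjugate components. One more round reduces this splitting to an \'etale cover.

\begin{proposition}\label{prop:etale}
There is a factorization $\phi_{m+1}=\pi\circ\tphi$ over $k$ such that $\pi\colon\tO\to O$ is finite \'etale, $\tO$ is geometrically irreducible, and $\tphi$ is dominant with geometrically irreducible generic fibre.
\end{proposition}
\begin{proof}
Let $w$ be a word of length $n$ that begins with $(1\dots r)^m$, so that $\phi_w$ is dominant. Let $E_w$ be the algebraic closure of $k(O)$ in $k(U^n)$, a finite extension of $k(O)$, and let $O_w$ be the normalization of $O$ in $E_w$. As $U^n$ is normal, $\phi_w$ factors through a dominant morphism $U^n\to O_w$. Thus $O_w$ is geometrically irreducible. So is the generic fibre of this morphism, because $E_w$ is algebraically closed in $k(U^n)$. Let $\Delta_w$ be the finite set of prime divisors of $O$ that ramify in $E_w$. We make two observations for a letter $i$.

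\emph{First, $\Delta_{wi}\subseteq\Delta_w$.} The restriction of $U^{n+1}\to O_{wi}$ to $U^n\times\{0\}$ lifts $\phi_w$. Its image has dimension $\dim O$, so it is dominant. Hence $E_{wi}$ embeds into $k(U^n)$ over $k(O)$, and therefore into $E_w$.

\emph{Second, every divisor in $\Delta_{wi}$ is stable under the flow $F_i$.} For $u\in U(k)$ we have $\phi_{wi}(t,t'+u)=F_i(u)\phi_{wi}(t,t')$. So the automorphism of $k(O)$ induced by $F_i(u)$ extends to $k(U^{n+1})$, and the extension preserves $E_{wi}$. Thus $U(k)$ permutes $\Delta_{wi}$. A divisible group acts trivially on a finite set, so each divisor in $\Delta_{wi}$ is stable under $U(k)$, and by density under $U$.

Now append the letters $1,\dots,r$ to $(1\dots r)^m$ one at a time. For the resulting word $w$, a divisor in $\Delta_w$ is stable under all the flows. There is no such divisor, since $G$ is transitive on $O$. By purity, $\tO=O_w$ is \'etale over $O$.\qed
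\end{proof}

\begin{lemma}\label{lem:pac}
Let $k$ be PAC and take any factorization as in Proposition~\ref{prop:etale}. For every $y\in\pi(\tO(k))$ there are $k$-points $t$ and $s$ such that $y=\Phi_m(s)\phi_{m+1}(t)$ and $\phi_{m+1}$ is smooth at $t$.
\end{lemma}
\begin{proof}
Put $\psi(s)=\Phi_m(s)^{-1}y$. This morphism to $O$ is dominant, by Proposition~\ref{prop:jets} for the initial state $y$ and the flows in reverse order. By Lemma~\ref{lem:lift} it lifts to $\tO$, and the lift is dominant for reasons of dimension.

The field $E=k(\tO)$ now embeds into the rational function fields $k(t)$ and $k(s)$, through $\tphi$ and through the lift of $\psi$. The extension $k(t)/E$ is regular. Hence $k(t)\otimes_Ek(s)$ is a domain whose fraction field is regular over $k(s)$, and so over $k$. In this field $(t,s)$ solves $\phi_{m+1}(t)=\psi(s)$. Its locus over $k$ is thus a geometrically irreducible variety of solutions. Since $t$ is generic, the solutions at which $\phi_{m+1}$ is smooth form a non-empty open part of this variety. That part has a $k$-point.\qed
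\end{proof}

\begin{proposition}\label{prop:large}
For given $m,r,D$, the sentence $\sigma_{2m+1}$ holds in $\Zp$ for all but finitely many $p$.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:quoted}(1) it suffices to prove it in $k[[\eps]]$, for $k$ PAC of characteristic zero. Let flows, $v$ and $t$ be given. By Theorem~\ref{thm:quoted}(2) it suffices to find $t'$ modulo each $\eps^\nu$, so we are in the setting of this section. We have $\phi_{2m+2}(0)=v=\pi(\tphi(0))$. By Lemma~\ref{lem:lift}, $\phi_{2m+2}$ factors through $\pi$, and so $y=\phi_{2m+2}(t)$ lies in $\pi(\tO(k))$. Lemma~\ref{lem:pac} reaches $y$ in $(m+1)+m$ rounds.\qed
\end{proof}

\subsection{Loops modulo powers of a fixed prime}\label{sec:fixed}

Fix a prime $p$ and an embedding of $\overline{\Q}$ into $K=\overline{\Q}_p$. Angle brackets denote rings of power series whose coefficients tend to zero $p$-adically.

To make the final bound independent of the coefficients, we allow parameters. Let $\Lambda\ne0$ be a quotient of some ring $\Zp\langle\kappa_1,\dots,\kappa_M\rangle$, without $p$-torsion, and put $\Lambda_K=\Lambda\otimes_{\Zp}K$. The reader may take $\Lambda=\Zp$ at first. We assume that
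\begin{itemize}
\item $f_1,\dots,f_r\in\Lambda[x]^m$ have coefficients in $\Zp+p\Lambda$, and
\item each $f_i$ has a closed form~\eqref{eq:closed} with $F_i$ polynomial over $\Lambda_K$, with bases of $p$-adic absolute value $1$, and with a prime ideal of algebraic dependencies.
\end{itemize}
A \emph{specialization} is a homomorphism $\Lambda\to\Zp$. It turns the $f_i$ into a loop that can be run modulo every $p^e$. Let $\Lambda_0$ be the $\Zp$-algebra generated by the coefficients of the $f_i$. It is generated by finitely many elements of $p\Lambda$, so its image in each $\Lambda/p^b$ is finite.

For a $\Qp$-vector space $W$, we call the elements of $\Qp\langle t_1,\dots,t_s\rangle\otimes W$ \emph{analytic} functions. A series in $\Qp\langle t\rangle$ that vanishes on $\N^s$ is zero. This gives the \emph{identity principle}: an analytic function whose values on $\N^s$ lie in a subspace $W'$ belongs to $\Qp\langle t\rangle\otimes W'$.

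Choose $q\ge1$ with $|\theta^q-1|\le|p|^2$ for all bases $\theta$. Then $\theta^{qt}=\exp(t\log\theta^q)$ is analytic. Substituting it into the closed form defines an analytic function $f_i^{qt}$ with $f_i^{qt}f_i^{qt'}=f_i^{q(t+t')}$. The $\Zp$-span of the iterates $f_i^{qn}$, $n\in\N$, is bounded in a finite-dimensional $\Qp$-space, hence closed. So for $t\in\Zp$ the map $f_i^{qt}$ has coefficients in $\Lambda_0$. In particular so does $f_i^{-1}=f_i^{q-1}f_i^{-q}$. The $f_i$ therefore generate a group $\Gamma$ of polynomial automorphisms over $\Lambda_0$. Put
\[
X_i=\tfrac{d}{dt}f_i^{qt}\big|_{t=0},\qquad
L=\operatorname{span}_{\Qp}\{\gamma_*X_i:\gamma\in\Gamma,\ 1\le i\le r\}\subseteq\Lambda[1/p][x]^m .
\]
We first show that the commutator subgroup $\Gamma'$ of $\Gamma$ moves points only in directions from $L$. This is where primality is used.

\begin{lemma}\label{lem:comm}
Let $R$ be a $\Lambda_K$-algebra of finite dimension over $K$, and let $v\in R^m$. Then $\Gamma'v$ lies in a smooth, locally closed subvariety $O'$ of the $K$-space $R^m$ such that $T_vO'$ is contained in the $K$-span of $\{Y(v):Y\in L\}$.
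\end{lemma}
\begin{proof}
Let $H_i$ be the Zariski closure in $K\times(K^*)^\ell$ of the points $(n,\theta_1^n,\dots,\theta_\ell^n)$, $n\in\N$, that belong to $f_i$. It is a commutative algebraic group, and it is connected by the primality assumption. Hence the points with $q\mid n$ are still dense in it. By density, $h\mapsto F_i(h,\cdot)$ is a homomorphism from $H_i$ to the polynomial automorphisms over $\Lambda_K$. Let $G\supseteq\Gamma$ be the group generated by the images. Let $\mathfrak h_i$ be the space of vector fields induced by the Lie algebra of $H_i$, and put $L_K=L\otimes K$.

For any polynomial vector field $Y$, the map $h\mapsto h_*Y$ is a morphism from $H_i$ into a finite-dimensional space. If $Y\in L_K$, it takes values in $L_K$ on a dense set, hence everywhere. So $L_K$ is $G$-stable, and differentiation gives $[\mathfrak h_j,L_K]\subseteq L_K$ for all $j$.

Let $\xi\in\mathfrak h_j$. The analytic function $(f_i^{qt})_*\xi$ has derivative $\pm(f_i^{qt})_*[X_i,\xi]$, whose values lie in $L_K$. By the identity principle the function is constant modulo $L_K$. By density, $h_*\xi\equiv\xi$ modulo $L_K$ for all $h\in H_i$. Consequently
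\begin{equation}\label{eq:trivial}
g_*\xi-\xi\in L_K\qquad(g\in G,\ \xi\in\mathfrak h_j).
\end{equation}

The commutator subgroup $G'$ of $G$ is generated by the families
\[
(h,h')\longmapsto g\,hh'h^{-1}h'^{-1}g^{-1},\qquad (h,h')\in H_i\times H_j,
\]
for all $g\in G$ and all $i,j$. If $h$ moves with velocity $\xi$, then $h^{-1}$ moves with velocity $-\xi$. So the velocities of these families are sums of terms $(g_1)_*\xi-(g_2)_*\xi$, and they lie in $L_K$ by~\eqref{eq:trivial}. Apply Lemma~\ref{lem:orbit} to the induced families on $R^m$ and take $O'=G'v$.\qed
\end{proof}

Fix $a\in\{0,\dots,p-1\}^m$. We describe the disc $a+p\Zp^m$ by the coordinates $z$ with $x=a+pz$. Put $A=\Lambda\langle z\rangle$, and view polynomials in $x$ as elements of $A[1/p]$. The ring $A$ is Noetherian, and the quotient of $A[1/p]$ by a power of a maximal ideal has finite dimension over $\Qp$~\cite{bgr}. For $b\ge2$ let
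\[
\Gamma_b=\{\gamma\in\Gamma':\gamma(a+pz)\equiv a+pz \pmod{p^{b+1}A}\}.
\]
This is the stabilizer in $\Gamma'$ of a point of $(A/p^{b+1})^m$. The orbit of that point consists of polynomials of degree at most $b$ in $z$ with coefficients in the finite image of $\Lambda_0$. So \emph{$\Gamma_b$ has finite index in $\Gamma'$}.

We interpolate the iterates of $\gamma\in\Gamma_b$ as in~\cite{poonen}. In the coordinates $z$, the map $\gamma$ is the identity modulo $p^b$. So the operator $\nabla\alpha=\alpha\circ\gamma-\alpha$ sends $A$ into $p^bA$. For $j\geq1$ the numbers $p^{bj}/j!$ lie in $p^b\Zp$, and they tend to zero. Hence
\[
\gamma^\tau=a+p\sum_{j\ge0}\binom{\tau}{j}\nabla^jz
\]
converges in $A\langle\tau\rangle^m$. At $\tau=n\in\N$ it equals $\gamma^n(a+pz)$. Put
\[
Z_\gamma=\partial_\tau\gamma^\tau\big|_{\tau=0}\in p^{b+1}A^m .
\]
After any specialization, the law $\gamma^{\tau+\tau'}=\gamma^{\tau'}\gamma^{\tau}$ extends from $\N^2$ to $\Zp^2$. So for $v$ in the disc, the curve $y(\tau)=\gamma^\tau v$ solves $y'=Z_\gamma(y)$.

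\begin{lemma}\label{lem:member}
For $\gamma\in\Gamma_b$, the field $Z_\gamma$ lies in the $A[1/p]$-module $\mathcal M$ generated by $L$.
\end{lemma}
\begin{proof}
Let $\mathfrak n$ be a maximal ideal of $A[1/p]$ and $j\geq 1$. Put $R_0=A[1/p]/\mathfrak n^j$ and $R=R_0\otimes K$, and let $v\in R_0^m$ be the image of $a+pz$. Take $O'$ from Lemma~\ref{lem:comm}. The image of $\gamma^\tau$ is an analytic curve in $R^m$ that starts at $v$ and lies in $O'$ for $\tau\in\N$. A polynomial that vanishes on $O'$ therefore vanishes on the whole curve. So the derivative of the curve at $0$, which is the image of $Z_\gamma$, belongs to $T_vO'$.

The image of $Z_\gamma$ is thus a $K$-linear combination of images of elements of $L$. All these vectors lie in $R_0^m$, so it is also a $\Qp$-linear combination. We have shown that the class of $Z_\gamma$ in the finitely generated module $Q=A[1/p]^m/\mathcal M$ lies in $\mathfrak n^jQ$ for all $\mathfrak n$ and $j$. By Krull's intersection theorem it vanishes in every localization $Q_{\mathfrak n}$, so it is zero.\qed
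\end{proof}

The ring $\Lambda[1/p][x]$ is Noetherian. So the module that $L$ generates over it has finitely many generators of the form $Y_j=(\gamma_j)_*X_{i_j}$, $1\le j\le s$, with $\gamma_j\in\Gamma$. Define
\[
\psi_j(t_j)=\gamma_jf_{i_j}^{qt_j}\gamma_j^{-1},\qquad \Psi(t)=\psi_s(t_s)\cdots\psi_1(t_1).
\]
This one product can replace every element of a suitable $\Gamma_b$.

\begin{lemma}\label{lem:box}
There is $b\ge2$ such that, for every $\gamma\in\Gamma_b$, every specialization and every $v\in a+p\Zp^m$, we have $\gamma v=\Psi(t)v$ for some $t\in\Zp^s$.
\end{lemma}
\begin{proof}
The $Y_j$ generate $\mathcal M$, and the $A$-module $A^m\cap\mathcal M$ is finitely generated. So there is $e_1\geq0$ with
\begin{equation}\label{eq:sat}
p^{e_1}(A^m\cap\mathcal M)\subseteq AY_1+\dots+AY_s .
\end{equation}
The velocity of $\Psi$ with respect to $t_j$ is $W_j(t)=(\psi_s(t_s)\cdots\psi_{j+1}(t_{j+1}))_*Y_j$. It is analytic in $t$, lies in $L$ for $t\in\N^s$, and equals $Y_j$ at $t=0$. By the identity principle,
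\[
W_j(t)=Y_j+\sum_l\alpha_{jl}(t,x)Y_l,\qquad \alpha_{jl}\in\Qp\langle t\rangle\otimes\Lambda[1/p][x],\quad \alpha_{jl}(0,x)=0 .
\]
Choose $e_2\geq0$ so large that all coefficients of $\alpha_{jl}(p^{e_2}u,x)$ and of $\Psi(p^{e_2}u)x-x$, as series in $u$ and $x$, lie in $p\Lambda$. Put $b=e_1+e_2+2$.

Let $\gamma\in\Gamma_b$. By Lemma~\ref{lem:member} and~\eqref{eq:sat}, we have $Z_\gamma=\sum_l\beta_lY_l$ with $\beta_l\in p^{e_2+2}A$. Now specialize, fix $v$, and put $\Theta(u)=\Psi(p^{e_2}u)v$. This lies in $a+p\Zp\langle u\rangle^m$, so it can be substituted into functions on the disc. We have
\[
\frac{\partial\Theta}{\partial u_j}=p^{e_2}\sum_l\bigl(\delta_{jl}+\alpha_{jl}(p^{e_2}u,\Theta)\bigr)\,Y_l(\Theta).
\]
The matrix in parentheses is the identity modulo $p$, hence invertible over $\Zp\langle u\rangle$. It follows that
\[
Z_\gamma(\Theta)=\sum_j\omega_j\frac{\partial\Theta}{\partial u_j}\qquad\text{with }\omega_j\in p^2\Zp\langle u\rangle .
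\]
Let $\partial=\sum_j\omega_j\,\partial/\partial u_j$. The solution of $u'=\omega(u)$ with $u(0)=0$ is the series $u(\tau)=\sum_n(\partial^nu)(0)\,\tau^n/n!$. It lies in $\Zp\langle\tau\rangle^s$, because $p^{2n}$ divides $\partial^nu$. Both $\Theta(u(\tau))$ and $\gamma^\tau v$ are power series solutions of $y'=Z_\gamma(y)$ with $y(0)=v$, so they coincide. At $\tau=1$ we get $\gamma v=\Psi(p^{e_2}u(1))v$.\qed
\end{proof}

\begin{proposition}\label{prop:fixed}
Under the assumptions of this section, there is $C$ such that every specialization of $f_1,\dots,f_r$ is $C$-flat modulo $p^e$ for all $e$.
\end{proposition}
\begin{proof}
There are $p^m$ discs, so it suffices to bound the number of rounds for initial states $v$ in one of them. Take $b$ from Lemma~\ref{lem:box} and a finite set of left coset representatives for $\Gamma_b$ in $\Gamma'$. Every $g\in\Gamma$ can be written as $f_r^{n_r}\cdots f_1^{n_1}\gamma_0\gamma$, where $n_i\in\Z$, $\gamma_0$ is a representative and $\gamma\in\Gamma_b$. After specialization,
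\[
gv=f_r^{n_r}\cdots f_1^{n_1}\,\gamma_0\,\Psi(t)v\qquad\text{for some }t\in\Zp^s .
\]
The right-hand side applies a bounded number of maps $f_i^n$ with $n\in\Z$ or $f_i^{qt}$ with $t\in\Zp$. The bound does not depend on $g$, $v$ or the specialization. On $(\Z/p^e)^m$, each of these maps agrees with a non-negative power of $f_i$. For the first kind this holds because $f_i$ permutes a finite set, and for the second by continuity. So each costs at most one round.\qed
\end{proof}

The case $\Lambda=\Zp$ gives our result on closed forms with exponentials.

\begin{theorem}\label{thm:fixed}
Let $p$ be a prime, and consider a loop whose branches are P-solvable and connected, with all bases $p$-adic units. There is $C$, depending on the loop and on $p$, such that the loop is $C$-flat modulo $p^e$ for every $e$.
\end{theorem}

\subsection{Loops with an arbitrary modulus}\label{sec:all}

\begin{theorem}\label{thm:main}
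From $m$, $r$ and $D$ one can compute positive integers $C$ and $N_0$ such that every unipotent loop with $m$ variables, $r$ branches and degree at most $D$ is
\begin{enumerate}
\item $C$-flat modulo every $N$, and
\item $(2m+1)$-flat modulo every $N$ coprime to $N_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that for each prime $p$ some $\sigma_c$ holds in $\Zp$. An $r$-tuple of flows over $\Zp$ of degree at most $D$ is given by a vector in $\Zp^M$, which lists the coefficients of the polynomials $P_j$. The flow identities form a finite system $\mathcal S$ of polynomial equations over $\Z$ for this vector. For each $\kappa_0\in\{0,\dots,p-1\}^M$ that is the residue of a solution, let $\Lambda$ be the quotient of $\Zp\langle\kappa\rangle/(\mathcal S(\kappa_0+p\kappa))$ by its $p$-torsion.

The vector $\kappa_0+p\kappa$ defines flows $F_i$ over $\Lambda[1/p]$. The maps $f_i=F_i(1)$ satisfy the assumptions of Section~\ref{sec:fixed}, with $\ell=0$. Every solution with residue $\kappa_0$ arises by specialization. There are finitely many residues, so Proposition~\ref{prop:fixed} gives one $c$ for which all these loops are $c$-flat modulo all $p^e$. In particular, an equation $\Phi_{c+1}(t)v=\Phi_c(t')v$ can be solved for $t'$ modulo every $p^e$. By compactness it can be solved in $\Zp^{cr}$. Thus $\sigma_c$ holds in $\Zp$.

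Together with Proposition~\ref{prop:large}, this shows that for some $C$ and $N_0$ the two sentences ``$\sigma_C$'' and ``if $N_0$ is a unit then $\sigma_{2m+1}$'' hold in all the rings $\Zp$. By Theorem~\ref{thm:quoted}(3) we can find such $C$ and $N_0$ by enumeration. Lemma~\ref{lem:crt} finishes the proof.\qed
\end{proof}

\section{Applications and Examples}\label{sec:appl}

\paragraph{\bf Verification for all word lengths.}
Over $\Z$, correctness of Hoare triples is undecidable for unipotent loops. Indeed, for the branches $x_i:=x_i+1$ and a polynomial $g$, the triple $\{x=0\}\,B\,\{g(x)\ne0\}$ encodes an instance of Hilbert's tenth problem. In modular arithmetic, Theorem~\ref{thm:main} provides an exact summary of the loop that does not depend on the modulus.

\begin{corollary}\label{cor:hoare}
Given a unipotent loop $B$ with its closed forms, and first-order formulas $P$ and $Q$ in the language of rings, it is decidable whether $\{P\}\,B\,\{Q\}$ is correct over $\Z/N$ for all $N$. It is also decidable whether it is correct over $\Z/2^w$ for all $w$.
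\end{corollary}
\begin{proof}
Compute $C$ and put $d=D!$, so that $dF_i$ has integer coefficients. We work in $\Z/dN$. Two elements $u,u'$ are congruent modulo $N$ if and only if $du=du'$. The program $B_i^*$ leads from $x$ to $y$ modulo $N$ if and only if $\exists n\colon dy=(dF_i)(n,x)$. A chain of $Cr$ such formulas defines the reachability relation. So correctness modulo $N$ is expressed in $\Z/dN$ by a sentence that does not depend on $N$.

The rings $\Z/N'$ with $d\mid N'$ are those in which $du=0$ has exactly $d$ solutions. Moreover, $N$ is a power of $2$ if and only if every element $1+2u$ is a unit modulo $N$. Both conditions are first-order, so Theorem~\ref{thm:quoted}(4) applies.\qed
\end{proof}

\paragraph{\bf Comparison with the invariant ideal.}
Take a unipotent loop and an initial state $v\in\Z^m$. Let $\I\subseteq\Q[x]$ be the ideal of polynomials that vanish on all states reachable from $v$ over $\Z$. Let $O$ be the orbit of Section~\ref{sec:large} for $k=\Q$ and $\nu=1$. Since $\N^{cr}$ is Zariski dense in $\Aff^{cr}$, the orbit $O$ is a dense open subset of the variety $V(\I)$.

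\begin{theorem}\label{thm:cover}
In this setting there are a positive integer $N_1$, a smooth scheme $\tO$ of finite type over $\Z[1/N_1]$, and a morphism $\pi\colon\tO\to\Aff^m$ with the following properties.
\begin{enumerate}
\item Over $\Q$, $\tO$ is geometrically irreducible and $\pi$ is a finite \'etale cover of $O$.
\item For every $N$ coprime to $N_1$, the set of states reachable from $v$ modulo $N$ is $\pi(\tO(\Z/N))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\pi$ from Proposition~\ref{prop:etale}. By Lemma~\ref{lem:lift}, $\phi_{2m+1}$ factors through it. For a suitable multiple $N_1$ of $N_0D!$, the variety $\tO$ extends to a smooth scheme over $\Z[1/N_1]$, and $\pi$ and this factorization extend with it. By Theorem~\ref{thm:main}(2), every reachable state lies in $\pi(\tO(\Z/N))$.

For the converse, consider the statement that every point of $\pi(\tO(R))$ is a value of $\phi_{2m+1}$ on $R^{(2m+1)r}$. For local rings $R$ it is first-order, as one sees by covering $\tO$ with finitely many affine charts. We prove it for $R=k[[\eps]]$, with $k$ PAC of characteristic zero.

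The morphism $\phi_{2m}$ is onto $O$. Indeed, by Proposition~\ref{prop:jets}, $m$ rounds forwards from $v$ and $m$ rounds backwards from any point of $O(\overline{\Q})$ give two dense constructible sets, and these meet. Surjectivity is preserved by field extension, so $O_k$ is again the orbit of $v$. The properties in Proposition~\ref{prop:etale} are preserved as well.

Let $y\in\pi(\tO(R))$, and apply Lemma~\ref{lem:pac} to $y$ modulo $\eps$ to get $t$ and $s$. The point $\Phi_m(s)^{-1}y\in O(R)$ reduces to $\phi_{m+1}(t)$, and $\phi_{m+1}$ is smooth at $t$. By Hensel's lemma this point is a value of $\phi_{m+1}$ over $R$. Hence $y$ is a value of $\phi_{2m+1}$.

By Theorem~\ref{thm:quoted}(1), after enlarging $N_1$ the statement holds in $\Zp$ for all $p\nmid N_1$. By smoothness, every point of $\tO(\Z/p^e)$ lifts to $\tO(\Zp)$. We combine the primes dividing $N$ as in Lemma~\ref{lem:crt}.\qed
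\end{proof}

If $O$ is geometrically simply connected, the cover is trivial. In Example~\ref{ex:euclid} we have $O=V(\I)\cong\mathrm{SL}_2$, so for $N$ coprime to a suitable $N_1$ the invariants found in~\cite{hjk} describe the reachable states exactly. In general the cover is needed.

\begin{example}
Start at $(1,0,0)$ and use the branches
\[
(a,b,c):=(a,\ a+b,\ a+2b+c),\qquad (a,b,c):=(a+2b+c,\ b+c,\ c).
\]
Under $(u,w)\mapsto(u^2,uw,w^2)$ they correspond to $w:=w+u$ and $u:=u+w$. So $\I=\langle ac-b^2\rangle$. Modulo every odd prime, $a$ is always a square, and this does not follow from $ac=b^2$.
\end{example}

\paragraph{\bf Lower bounds.}
The factor two between the bound $m$ for invariants and the bound $2m+1$ for states cannot be removed.

\begin{proposition}\label{prop:lower}
For every $m\ge2$ there is a unipotent loop with $m$ variables, $2m-1$ branches and degree at most $3$ that is not $(2m-2)$-flat modulo any $N\ge2$.
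\end{proposition}
\begin{proof}
Use the variables $z_1,\dots,z_{m-1},u$ and put $z_0=1$. For $1\le j<m$ take the branches
\[
\alpha_j\colon\ z_j:=z_j+(1-u)z_{j-1},\qquad \beta_j\colon\ z_j:=z_j-uz_{j-1},
\]
and add the branch $\eta\colon u:=u+z_{m-1}$. The path $w=\alpha_1\dots\alpha_{m-1}\,\eta\,\beta_{m-1}\dots\beta_1$ leads from $(z,u)=(0,0)$ to $(0,1)$.

Consider any path between these states modulo $N$. Until $u$ first changes, the $\beta_j$ have no effect, and $z_j$ can become non-zero only through $\alpha_j$ while $z_{j-1}\ne0$. The first change of $u$ needs $z_{m-1}\ne0$. So $\alpha_1,\dots,\alpha_{m-1}$ occur before it, in this order. The same argument, run backwards from $(0,1)$, shows that $\beta_{m-1},\dots,\beta_1$ occur in this order after the last change of $u$. Hence the path contains $w$ as a subsequence.

List the branches in the order opposite to $w$. Each letter of $w$ then needs its own round.\qed
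\end{proof}

The remaining examples concern the hypotheses of Theorems~\ref{thm:fixed} and~\ref{thm:main}.

\begin{example}
The constants $C$ and $N_0$ must depend on the degree. For a prime $p$ put $\delta(u)=1-u^{p-1}$, and take the branches $x:=x+1$ and
\[
(y,z):=\bigl(y+1,\ z+\delta(x)(\delta(y+1)-\delta(y))\bigr).
\]
After $n$ iterations the second branch has added $\delta(x)(\delta(y+n)-\delta(y))$ to $z$. So the loop is unipotent, and modulo $p$ a round changes $z$ by $0$ or $\pm1$. The path $B_2;B_1;B_2^{p-1};B_1^{p-1}$ leads from $(0,0,z)$ to $(0,0,z-1)$. Thus all values of $z$ are reachable from the origin, and at least $(p-1)/2$ rounds are needed.
\end{example}

\begin{example}
The branches $x:=2x$ and $x:=2x+1$ are connected, and they reach every residue from $0$. Modulo $2^w-1$ and modulo $2^w$, each has at most $w+1$ distinct powers. So $c$ rounds reach at most $(w+1)^{2c}$ states, and no $c$ works for all $w$. The moduli $2^w-1$ show that Theorem~\ref{thm:main} fails for closed forms with exponentials. The moduli $2^w$ show that Theorem~\ref{thm:fixed} fails if a base is not a unit.
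\end{example}

\begin{example}\label{ex:torsion}
The branches $x:=-x$ and $x:=1-x$ are P-solvable with the base $-1$, which is a unit at every prime. Their ideal of dependencies $\langle y^2-1\rangle$ is not prime. Every integer is reachable from $0$, but $c$ rounds reach only integers with $|x|\le c$. So at least $(N-1)/2$ rounds are needed modulo $N$, and Theorem~\ref{thm:fixed} fails without connectedness.

For this loop, the relation between initial and final values after $c$ rounds is a finite union of lines, and the union grows with every round. The corresponding ideals are non-zero and never stabilize. So Algorithm~1 of~\cite{hjk} does not terminate here, and the termination theorem of that paper needs a further assumption, such as connectedness. None of our proofs uses that theorem.
\end{example}

\section{Conclusions}

For unguarded loops with polynomial closed forms, the passage from a multi-path loop to a bounded sequence of single-path loops is exact in modular arithmetic. One bound serves all moduli, all initial states and all coefficients. Away from finitely many primes, the optimal bound in terms of $m$ lies between $2m-1$ and $2m+1$. For the powers of one prime, exactness extends to connected P-solvable branches whose bases are units at that prime.

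Several questions remain. The constant $C$ is computable, but our proof gives no explicit estimate for it, and an estimate for $p=2$ would be needed to use the summaries in a bit-vector solver. We have not treated guards, or the factorial closed forms that~\cite{hjk} allows. Finally, we do not know which of $2m-1$, $2m$ and $2m+1$ is the exact bound for large primes.

\begin{thebibliography}{99}

\bibitem{as} Androulidakis, I., Skandalis, G.: The holonomy groupoid of a singular foliation. J. Reine Angew. Math. 626, 1--37 (2009)

\bibitem{afkkz} Arzhantsev, I., Flenner, H., Kaliman, S., Kutzschebauch, F., Zaidenberg, M.: Flexible varieties and automorphism groups. Duke Math. J. 162, 767--823 (2013)

\bibitem{ax} Ax, J.: The elementary theory of finite fields. Ann. of Math. 88, 239--271 (1968)

\bibitem{ak} Ax, J., Kochen, S.: Diophantine problems over local fields I, II. Amer. J. Math. 87 (1965); III. Ann. of Math. 83 (1966)

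\bibitem{flat} Bardin, S., Finkel, A., Leroux, J., Schnoebelen, P.: Flat acceleration in symbolic model checking. In: ATVA (2005)

\bibitem{bell} Bell, J.P.: A generalised Skolem--Mahler--Lech theorem for affine varieties. J. London Math. Soc. 73, 367--379 (2006)

\bibitem{bgr} Bosch, S., G\"untzer, U., Remmert, R.: Non-Archimedean Analysis. Springer (1984)

\bibitem{cj} Cantat, S., Jang, S.U.: Orbits of automorphism groups of affine surfaces over $p$-adic fields. arXiv:2410.08579 (2024)

\bibitem{cx} Cantat, S., Xie, J.: Algebraic actions of discrete groups: the $p$-adic method. Acta Math. 220, 239--295 (2018)

\bibitem{ck} Caprace, P.-E., Kassabov, M.: Tame automorphism groups of polynomial rings with property (T) and infinitely many alternating group quotients. arXiv:2210.00730 (2022)

\bibitem{dm} Derakhshan, J., Macintyre, A.: Decidability of the class of all the rings $\Z/m\Z$: a problem of Ax. Forum Math. Sigma 11 (2023)

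\bibitem{ddms} Dixon, J.D., du Sautoy, M.P.F., Mann, A., Segal, D.: Analytic Pro-$p$ Groups, 2nd edn. Cambridge University Press (1999)

\bibitem{greenberg} Greenberg, M.J.: Rational points in Henselian discrete valuation rings. Publ. Math. IH\'ES 31, 59--64 (1966)

\bibitem{sga} Grothendieck, A.: Rev\^etements \'etales et groupe fondamental (SGA 1). Lecture Notes in Math. 224, Springer (1971)

\bibitem{hopw} Hrushovski, E., Ouaknine, J., Pouly, A., Worrell, J.: Polynomial invariants for affine programs. In: LICS (2018)

\bibitem{hp} Hrushovski, E., Pillay, A.: Definable subgroups of algebraic groups over finite fields. J. Reine Angew. Math. 462, 69--91 (1995)

\bibitem{hjk} Humenberger, A., Jaroschek, M., Kov\'acs, L.: Invariant generation for multi-path loops with polynomial assignments. In: VMCAI (2018)

\bibitem{kollar} Koll\'ar, J.: Fundamental groups of rationally connected varieties. Michigan Math. J. 48, 359--368 (2000)

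\bibitem{ks} Koll\'ar, J., Szab\'o, E.: Rationally connected varieties over finite fields. Duke Math. J. 120, 251--267 (2003)

\bibitem{kovacs} Kov\'acs, L.: A complete invariant generation approach for P-solvable loops. In: PSI (2009)

\bibitem{mos} M\"uller-Olm, M., Seidl, H.: Analysis of modular arithmetic. ACM Trans. Program. Lang. Syst. 29(5) (2007)

\bibitem{nori} Nori, M.V.: On subgroups of $\mathrm{GL}_n(\mathbb F_p)$. Invent. Math. 88, 257--275 (1987)

\bibitem{poonen} Poonen, B.: $p$-adic interpolation of iterates. Bull. London Math. Soc. 46, 525--527 (2014)

\bibitem{ramanujam} Ramanujam, C.P.: A note on automorphism groups of algebraic varieties. Math. Ann. 156, 25--33 (1964)

\bibitem{rck} Rodr\'iguez-Carbonell, E., Kapur, D.: Generating all polynomial invariants in simple loops. J. Symb. Comput. 42, 443--476 (2007)

\bibitem{sfp} Seidl, H., Flexeder, A., Petter, M.: Analysing all polynomial equations in $\Z_{2^w}$. In: SAS (2008)

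\bibitem{song} Song, J., Fu, H., Zhang, C.: Equational bit-vector solving via strong Gr\"obner bases. arXiv:2402.16314 (2024)

\end{thebibliography}
\end{document}
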